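\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\protocol#1{{\normalfont\textsc{#1}}\xspace}
\newcommand{\elect}{\protocol{Elect}}
\newcommand{\search}{\protocol{Search}}
\newcommand{\build}{\protocol{Build}}
\newcommand{\confirm}{\protocol{Confirm}}
\newcommand{\mv}[1]{\textsf{#1}}

\newcommand{\timer}{\mathtt{timer}}
\newcommand{\col}{\mathtt{color}}
\newcommand{\serial}{\mathtt{serial}}
\newcommand{\debt}{\mathtt{debt}}
\newcommand{\pending}{\mathtt{pending}}
\newcommand{\gen}{\mathtt{gen}}
\newcommand{\probation}{\mathtt{probation}}
\newcommand{\reset}{\mathtt{reset}}
\newcommand{\poly}{\mathit{poly}}

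\title{Self-Stabilizing Leader Election in $O(n^{1/3}\log n)$ Time with a
Polynomial Number of States in Populations of Known Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies self-stabilizing leader election in population protocols.
There are $n$ anonymous agents, and a uniformly random pair of them interacts at
each step. Starting from arbitrary states, they must reach a configuration that
has exactly one leader and from which no schedule can change any output. The
agents know $n$ exactly, which is necessary for this problem. The best expected
parallel time in the literature for polynomially many states is
$O(n\log\log n/\log n)$.

We present a protocol with polynomially many states that stabilizes in
$O(n^{1/3}\log n)$ parallel time, in expectation and with high probability. More
generally, for $1\le\rho\le\sqrt n/\log^6 n$, we obtain
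$O((n/\rho^2)^{1/3}\log^2 n)$ expected parallel time with $O(\rho\log^2 n)$ bits
per agent. In particular, $o(\sqrt n)$ bits suffice for polylogarithmic time,
for which earlier protocols need a nearly linear number of bits. Unlike those
protocols, ours does not assign the ranks $1,\dots,n$. It certifies the leader
with a weaker labeling, which it checks with a collision detector that can be
reused indefinitely without false alarms.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{population protocol} \cite{AAD06} runs on $n$ anonymous state machines,
called \emph{agents}. In each step a uniformly random pair of agents
\emph{interacts}, and the two update their states. Running time is measured in
\emph{parallel time}, one unit of which is $n$ steps.

Leader election is well understood when all agents start in a designated state.
It takes linear time with a constant number of states \cite{DS18}, while
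$O(\log\log n)$ states suffice for $O(\log n)$ expected time \cite{BGK20}, which
is optimal \cite{SM20}. Much less is known about \emph{self-stabilizing leader
election} (SS-LE). Here an adversary chooses the initial states, and the leader
that is eventually elected must be kept forever. The problem is solvable only if
the agents know $n$ exactly, and it then requires at least $n$ states
\cite{CIW12}.

The known time--space bounds for SS-LE come from protocols for
\emph{self-stabilizing ranking}, which give the agents the distinct ranks
$1,\dots,n$. Ranks are useful because a missing leader and a surplus leader have
the same symptom, a \emph{collision} between two agents of equal rank. Cai,
Izumi, and Wada \cite{CIW12} solve ranking with $n$ states in quadratic time.
Burman, Chen, Chen, Doty, Nowak, Severson, and Xu \cite{BCC21} achieve $O(n)$
expected time with $O(n)$ states, and $O(\log n)$ time with super-exponentially
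many states. Two given agents need linear time to meet, so a sublinear protocol
has to detect collisions indirectly. Burman et al.\ asked whether this is
possible with few states, even from an initialized configuration.

Araya and Sudo \cite{AS24} answered that question with a collision detector that
uses polynomially many states and $O(\sqrt{n\log n})$ expected time. An agent
draws a random nonce and lets a bounded number of copies of it proliferate. Two
different nonces for one rank then prove a collision. Their detector is not
self-stabilizing. It separates old nonces from new ones by an epoch counter, and
an adversary can start the population with this counter used up. The counter
cannot simply wrap around, because an agent that has been idle for a full cycle
could then cause a false alarm.

The sublinear-time self-stabilizing protocols found since then need much more
memory for comparable speed (Table~\ref{table:results}). Austin, Berenbrink,
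Friedetzky, G\"otte, and Hintze \cite{ABF25} and Sudo \cite{Sud26} gave
time--space trade-offs, and Sudo's reaches sublinear time with polynomially many
states. Both were improved by Austin, Hintze, Sudo, and Tixeuil \cite{AHST26}
and by Kanaya, Sasada, Ooshita, and Inoue \cite{KSOI26}. In all of these bounds
the product of the time and the number of bits is $\Omega(n)$, so polynomially
many states save only about a logarithmic factor over linear time. This leaves
the following question.
\begin{quote}
How far below linear time can SS-LE go with a polynomial number of states? In
particular, can it go below the birthday bound of $\sqrt n$ that appears in the
initialized detector of \cite{AS24}?
\end{quote}

\begin{table}[t]
\centering
\caption{SS-LE with known $n$. The earlier protocols also solve ranking, and
ours do not.}
\label{table:results}
\small
\begin{tabular}{l l l l}
\hline
 & Expected parallel time & Bits per agent & Parameter\\
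\hline
\cite{CIW12} & $O(n^2)$ & $\lceil\log n\rceil$ & \\
\cite{BCC21} & $O(n)$ & $\log n+O(1)$ & \\
\cite{BCC21} & $O(\log n)$ & $n^{O(\log n)}$ & \\
\cite{ABF25} & $O((n/\rho)\log n)$ & $O(\rho^2\log n)$ & $1\le\rho<n/2$\\
\cite{Sud26} & $O((n/\rho)\log\rho)$ & $O(\rho\log^2\rho+\log n)$ & $2\le\rho\le\sqrt n$\\
\cite{AHST26,KSOI26} & $O((n/\rho)\log\rho)$ & $O(\rho+\log n)$ & $2\le\rho\le n$\\
\hline
Theorem~\ref{thm:main} & $O(n^{1/3}\log n)$ & $O(\log n)$ & \\
Theorem~\ref{thm:tradeoff} & $O((n/\rho^2)^{1/3}\log^2 n)$ & $O(\rho\log^2 n)$ & $1\le\rho\le\sqrt n/\log^6 n$\\
\hline
\end{tabular}
\end{table}

\subsection*{Our Contribution}

For known $n$, we give an SS-LE protocol with a polynomial number of states that
stabilizes in $O(n^{1/3}\log n)$ parallel time, in expectation and with high
probability (Theorem~\ref{thm:main}). The protocols of \cite{AHST26,KSOI26} use
$\Theta(n^{2/3})$ bits for this running time, and ours uses $O(\log n)$. The
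transition function is deterministic, and stabilization is meant in the strict
sense that no later schedule can change the leader. The same construction gives
the trade-off in the last row of Table~\ref{table:results}
(Theorem~\ref{thm:tradeoff}). At its fast end it takes $O(\log^6 n)$ expected
time with $o(\sqrt n)$ bits.

The protocol rests on two ideas. The first is to replace ranks by
\emph{labels}. A label is a small set of keys together with a record of a few
fractional transfers of mass between keys. As with ranks, $n$ labels without a
collision imply that there is exactly one leader. Labels are easier to assign,
because the mass has to be balanced only approximately. They are still rigid
enough that, if any two labels collide, a colliding pair can be located in
$O(\log^2 n)$ time. This search errs with small probability, so its result is
only a suspicion, which is not sufficient to depose a leader.

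The second idea is a way to confirm such a suspicion with certainty. This
requires a nonce of which no old copy exists anywhere. We let $\Theta(k)$ agents
issue nonces and recover the copies. Issuing is paid for with \emph{coins}, which
are produced by running the ranking rule of Cai et al.\ with only $n-k$
positions. By the pigeonhole principle, this process cannot come to rest, however
it is initialized, and a coin appears about every $n/k$ time units. It does come
to rest if $k$ agents stop taking part, and we make the holders of old copies
stop. Hence an issuer can exhaust its nonces only if fewer than $k$ issuers are
blocked by old copies all the while. Since there are few issuers, old copies can
also be merged quickly: the memory of $k$ agents is freed in about $k^2/n$ time.
The two costs $n/k$ and $k^2/n$ balance at $n^{1/3}$.

Several components are borrowed, and we credit them where they are used. The
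main ones are bounded proliferation \cite{AS24}, the rule of \cite{CIW12},
weight throwing \cite{Hua89,Mat89}, an invariant from long-lived renaming
\cite{MA95}, and the generations and probation of \cite{ABF25}.

Our protocol does not solve ranking, although in Theorem~\ref{thm:main} the
agents obtain permanent distinct identifiers from a range of size $O(n)$. The
trade-off does not reach the optimal $O(\log n)$ time. The polynomial that bounds
the number of states has a large degree. We prove no lower bound, and it remains
open whether the exponent $1/3$ is optimal.

\subsection*{Organization of This Paper}

Section~\ref{sec:prelim} defines the model and the problem.
Section~\ref{sec:tools} collects the basic subroutines.
Section~\ref{sec:main} presents the labels, the collision detector, and the
protocol \elect that combines them. From now on, \emph{time} means parallel time.

\section{Preliminaries}
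\label{sec:prelim}

For integers $x$ and $y$, we write $[x,y]$ for the set of integers from $x$ to
$y$. Logarithms are binary. We assume that $n$ is sufficiently large. The
protocol of \cite{CIW12} covers the finitely many other sizes.

\subsection{Model}

The population is a set $V$ of $n$ agents. A \emph{protocol} consists of a finite
set $Q$ of states, a transition function $Q^2\to Q^2$, and an output function on
$Q$, all of which may depend on $n$. It uses $\lceil\log|Q|\rceil$ bits per agent.
A \emph{configuration} is a map $V\to Q$. In each \emph{step} the scheduler picks
an ordered pair of distinct agents, the \emph{initiator} and the
\emph{responder}, uniformly and independently of the past. The transition
function is applied to their states. A configuration is \emph{reachable} from $C$
if some finite sequence of pairs leads from $C$ to it.

\subsection{With High Probability}

A statement holds \emph{with high probability} (w.h.p.) if, for every fixed
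$\eta>0$, the constants in the protocol and in the statement can be chosen so
that it holds with probability $1-O(n^{-\eta})$. We take union bounds over
polynomially many such events without further comment.

\subsection{Self-Stabilizing Leader Election Problem}

\begin{definition}
Every agent outputs \emph{leader} or \emph{follower}. A configuration is
\emph{stable} if exactly one agent outputs leader and every agent has the same
output in all configurations reachable from it. A protocol \emph{solves SS-LE}
if, from every configuration, it reaches a stable configuration with probability
$1$. The time until this happens is the \emph{stabilization time}.
\end{definition}

Our bounds on the stabilization time hold for every initial configuration.

\section{Tools}
\label{sec:tools}

\subsection{One-way Epidemic and Proliferation}

We often use the following \emph{waiting bound}. Suppose that, until some event
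has occurred, there are always at least $g$ ordered pairs whose interaction
triggers it. Then it occurs within $O((n/g)\log n)$ time w.h.p., because it is
avoided for $t$ steps with probability at most $(1-g/n^2)^t$.

In an \emph{epidemic} on a set $A\subseteq V$, an informed initiator in $A$
informs any responder in $A$.

\begin{lemma}
\label{lem:epidemic}
Let $|A|\ge\sqrt n$. If one agent of $A$ is informed, then w.h.p.\ all agents of
$A$ are informed within $O((n/|A|)\log n)$ time.
\end{lemma}

\begin{proof}
By \cite{AAE08}, for every fixed $\eta'$, $O(|A|\log|A|)$ uniformly random
interactions inside $A$ suffice with probability $1-|A|^{-\eta'}$. Each step falls
inside $A$ with probability $\Omega(|A|^2/n^2)$, so the claim follows from the
Chernoff bound.
\end{proof}

The next lemma abstracts the proliferation argument of Araya and Sudo
\cite{AS24}, which uses the virtual agents of \cite{SNY12}.

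\begin{lemma}
\label{lem:prolif}
Let the agents hold $\poly(n)$ items. Suppose that the holder of an
\emph{unsettled} item performs a \emph{hand-over} whenever it initiates an
interaction with an \emph{available} agent. Suppose also that an item is settled
for good after its successive holders have performed at most $O(\log n)$
hand-overs while holding it. Let $0<\alpha\le1$. Then w.h.p., within
$O(\alpha^{-1}\log n)$ time, either all items are settled, or at some moment the
holder of an unsettled item has fewer than $\alpha n$ available partners.
\end{lemma}

\begin{proof}
Fix an item. While it is unsettled and its holder has $\alpha n$ available
partners, each step is a hand-over by that holder with conditional probability at
least $\alpha/n$. Apply the Chernoff bound and a union bound over the items.
\end{proof}

\subsection{Phase Clock without a Leader}
\label{sec:clock}

Let $\Delta=\Theta(\log n)$ be an integer with a sufficiently large constant
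factor. A \emph{program} is a sequence of \emph{phases} $1,\dots,J$. Phase $j$ has
a transition rule and an integer duration $L_j\ge\Delta$. The \emph{length} of the
program is $L=\sum_jL_j$, and we assume $L\le n$. Put
\[
x_1=21\Delta,\qquad x_{j+1}=x_j+10L_j+51\Delta,\qquad
Z_j=[x_j,\;x_j+10L_j+30\Delta],
\]
and let $R=x_{J+1}=O(L)$. Every agent has a variable $\timer\in[0,R-1]$. When $a$
and $b$ interact, both set their timers to
\[
(\min(a.\timer,b.\timer)+1)\bmod R,
\]
as in the usual minimum rule for clock synchronization. If the new value lies in
$Z_j$, they apply the rule of phase $j$. The timers depend only on their initial
values and on the \emph{unordered} pairs chosen by the scheduler.

\begin{lemma}
\label{lem:clock}
From any configuration, w.h.p.\ the first $O(L)$ time units contain a \emph{run},
that is, a time interval with the following properties.
\begin{enumerate}
\item[(a)] No rule is applied after the rule of a later phase.
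\item[(b)] For each $j$ there is a subinterval $I_j$ of length $L_j$, beginning at
a stopping time, in which every interaction applies rule $j$ and every agent
interacts at least $L_j/4$ times. The run ends with $I_J$.
\item[(c)] For $i\le j$, all applications of the rules $i,\dots,j$ lie in a
subinterval of length $O(L_i+\dots+L_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{window} is a sequence of $n\Delta$ consecutive steps. A \emph{trajectory}
in a window starts at an agent and, whenever its current agent interacts,
continues at either participant. Its length is the number of these interactions.
The expected sum of $y^{\text{length}}$ over all trajectories is
$n(1+2(2y-1)/n)^{n\Delta}$. This is at most $ne^{-\Delta}$ for $y=1/4$ and at most
$ne^{6\Delta}$ for $y=2$. Since $2<e$ and $e^6<2^{10}$, Markov's inequality shows
that w.h.p.\ all lengths lie between $\Delta/2$ and $10\Delta$. By
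Lemma~\ref{lem:epidemic}, w.h.p.\ there is a trajectory from every agent to every
agent. Assume both facts for all windows within the first $n^3$ steps.

Let $\mu(t)$ be the minimum timer at time $t$. Call an interaction a \emph{wrap}
if it sets the timers to $0$. Along a trajectory the timer grows by at most one
per interaction, so
\begin{equation}
\label{eq:clock}
\text{all timers at time $t+\Delta$ are at most $\mu(t)+10\Delta$.}
\end{equation}
In the absence of wraps, $\mu$ never decreases and grows by at most one per step.
It also grows by at least $\Delta/2$ per window, as one sees by tracing a timer
backwards, always to the participant with the smaller value. Hence a first wrap
occurs at some time $t_0=O(R)$.

The run starts at $t_1=t_0+\Delta$, when all timers are at most $10\Delta$ by
\eqref{eq:clock}. From then until the next wrap, all timers lie in
$[\mu,\mu+20\Delta]$. Indeed, they are at most $20\Delta$ up to time $t_1+\Delta$,
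and afterwards we use \eqref{eq:clock} and the monotonicity of $\mu$. Consecutive
sets $Z_j$ are $21\Delta$ apart, which gives (a).

Let $I_j$ begin when $\mu$ first equals $x_j$ after $t_1$. In $L_j$ time units
$\mu$ grows by at most $10(L_j+\Delta)$, so all timers stay in $Z_j$. In
particular there is no wrap before $I_J$ ends. The trajectory that stays at one
agent shows that this agent has at least
$\lfloor L_j/\Delta\rfloor\Delta/2\ge L_j/4$ interactions in $I_j$. This proves
(b). Finally, the rules $i,\dots,j$ are applied only while
$x_i-20\Delta\le\mu\le x_{j+1}$, which gives (c).
\end{proof}

We use the following conventions for programs. The working variables of a program
are called \emph{scratch} variables, and the first phase erases them. An agent
remembers the last phase in which it took part, so it can do local preparation at
its first interaction of a phase. A rule that offers a choice takes the first
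option in a fixed order. A rule whose result would be undefined or out of range
does nothing.

To analyze phase $j$ of a run, we condition on the history up to the start of
$I_j$ and study rule $j$ under $nL_j$ uniformly random interactions. The rule may
also be applied at other interactions before and after $I_j$. These do no harm,
because each rule below preserves its own invariants and, once its goal is
reached, preserves that goal.

\subsection{Selection and Summation}

\begin{lemma}
\label{lem:primitives}
In a run, each of the following tasks can be performed w.h.p.\ by $O(1)$ phases
of duration $O(\log n)$, using $O(\log n)$ bits besides any data being broadcast.
\begin{enumerate}
\item[(a)] \emph{Set-up.} The agents obtain distinct \emph{tags}, a unique
\emph{coordinator}, and a common \emph{seed} of $\ell=\Theta(\log n)$ bits, where
the constant in $\ell$ may be arbitrarily large. The seed is uniform given the
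configuration at the start of the run.
\item[(b)] \emph{Selection.} Given a property of states, all agents learn the tag
and the data of one agent with this property, or learn that there is none.
\item[(c)] \emph{Summation.} If each agent $v$ has an integer $y_v$ with
$|y_v|\le\poly(n)$, all agents learn $\sum_vy_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given distinct tags, (b) is an epidemic in which the largest tag wins.

For (a), condition on the sequence of unordered pairs. This fixes the phases, and
the orientations of the pairs remain independent fair coins. In one phase each
agent records its role in its first $\ell$ interactions, and this string is its
tag. Suppose that two agents draw their $i$-th bits at steps $e_i$ and $e_i'$. If
$e_i=e_i'$ for some $i$, their tags differ. Otherwise the steps $\max(e_i,e_i')$
increase strictly with $i$. Given all earlier orientations, the orientation at
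the $i$-th of these steps makes the $i$-th bits agree with probability $1/2$. So
the tags are equal with probability at most $2^{-\ell}$. In the next phase every
agent draws a second string in the same way. The coordinator is the agent with
the largest tag, and it broadcasts its second string as the seed.

For (c) we use discrete averaging, as in \cite{DEM18,BKR19}. Let
$\Lambda=\lceil n^{\eta+1}\rceil$ and $Y_v=\Lambda ny_v$. Two interacting agents
replace their values by the floor and the ceiling of their average. The mean of
the values remains $\bar Y=\Lambda\sum_vy_v$. The potential
$\Phi=\sum_v(Y_v-\bar Y)^2$ never increases, and an interaction of $a$ and $b$
lowers it by at least $((Y_a-Y_b)^2-1)/2$. Its expectation after one step is
therefore at most $(1-1/n)\Phi+1/2$, and after $O(\log n)$ time it is at most $n$.
By Markov's inequality, w.h.p.\ $\Phi<\Lambda^2/4$. Every agent then obtains the
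sum by rounding $Y_v/\Lambda$.
\end{proof}

\section{Self-Stabilizing Leader Election}
\label{sec:main}

The protocol $\elect(\rho,\beta)$ has two integer parameters. The first satisfies
$1\le\rho\le\sqrt n/\log^6n$ and controls the memory of the collision detector.
The second has the form $2^j-1$, satisfies $3\le\beta\le\sqrt n$, and controls the
size of the labels. For a polynomial number of states we will take $\rho=1$ and
$\beta=\Theta(n^{1/3})$, and the reader may keep this case in mind.
Table~\ref{table:notation} lists the derived quantities. They satisfy
\begin{equation}
\label{eq:params}
\max(\rho,n^{2/3})\le k=O(n/\log^4n),\qquad
\tau\le(n/\rho^2)^{1/3},\qquad
k^2/(n\rho^2)=O(\tau).
\end{equation}

Section~\ref{sec:labels} introduces the labels. Section~\ref{sec:detector}
presents the detector under the assumption that the labels are fixed and a
suspected pair is given. Section~\ref{sec:elect} removes these assumptions.

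\begin{table}[t]
\centering
\caption{Notation used in $\elect(\rho,\beta)$}
\label{table:notation}
\begin{tabular}{c c l}
\hline
Notation & Definition & Explanation\\
\hline
$k$ & $\lceil(n\rho)^{2/3}\rceil$ & There are $4k$ issuers of nonces\\
$\tau$ & $n/k$ & Time scale of the detector\\
$r$ & $\lceil\log_\beta 5n\rceil$ & Number of balancing stages\\
$\delta$ & $\beta^{-r}$ & Final imbalance, at most $1/(5n)$\\
$c$ & $8r+1$ & Average number of keys per agent\\
$m$ & $cn$ & Number of keys\\
$N$ & $\rho n$ & Number of cells\\
$h$ & $\lfloor\log k\rfloor$ & Depth of proliferation\\
$M$ & $N^6$ & Coins that an issuer spends per color\\
$W$ & $2^h(M+k+2)$ & Modulus for weights\\
\hline
\end{tabular}
\end{table}

\subsection{Labels That Certify a Unique Leader}
\label{sec:labels}

The elements of $[1,m]$ are \emph{keys}, and the keys in $[1,4k]$ are
\emph{names}. An \emph{arc} is a triple $(x,y,f)$, where $x$ and $y$ are keys and
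$f$ is a multiple of $\delta/2$ with $|f|\le1/2$. If $x=y$, we require $f=0$ and
call the arc a \emph{loop}. The arc \emph{holds} $x$, \emph{mentions} $x$ and $y$,
and has \emph{mass} $1+f$. For $x\ne y$, the arcs $(x,y,f)$ and $(y,x,-f)$ are
\emph{mates}. Two arcs \emph{collide} if they mention a common key and are not
mates. In particular, every arc collides with a copy of itself.

\begin{definition}
A \emph{label} is a set of at most $c+1$ arcs such that no two distinct arcs in it
collide, at most one of them holds a name, and their total mass exceeds
$c-1/(4n)$. Two labels \emph{collide} if an arc of one collides with an arc of the
other. An assignment of labels to the agents is \emph{valid} if no two distinct
agents have colliding labels.
\end{definition}

Every state of \elect contains a label, so the adversary can choose the labels but
cannot violate the conditions on a single label. An agent outputs leader if and
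only if one of its arcs holds key $1$. The next lemma shows that the labels act
as a proof labeling scheme \cite{KKP10} for the existence of a unique leader.

Fix an assignment, and count the arcs of all agents with multiplicity. A key $z$
is \emph{contested} if two agents have colliding arcs that both mention $z$. It is
\emph{perfect} if the arcs that mention it are exactly one loop or exactly two
mates. It is \emph{deficient} if it is mentioned by no arc, or by a single arc
that is not a loop. Three arcs cannot be pairwise mates, so every key is of
exactly one of these kinds. Define
\[
D(z)=-1+\sum_{(x,y,f)}\frac{1+f}{2}\,\bigl(\mathbf 1_{x=z}+\mathbf 1_{y=z}\bigr).
\]
The total mass exceeds $m-1/4$. Therefore
\begin{equation}
\label{eq:D}
\sum_zD(z)>-\tfrac14,\qquad
D(z)=0\ \text{ if $z$ is perfect},\qquad
D(z)\le-\tfrac14\ \text{ if $z$ is deficient}.
\end{equation}

\begin{lemma}
\label{lem:labels}
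In a valid assignment, every key is held by exactly one agent. In any assignment
in which $d$ keys are held by no agent, more than $(d-1)/(6c+6)$ agents have a
label that collides with the label of another agent.
\end{lemma}

\begin{proof}
A valid assignment has no contested key, and by \eqref{eq:D} it has no deficient
key either. So every key is perfect and is held exactly once.

For the second claim, let $g$ be the number of agents in question, and delete
their arcs. This removes mass at most $\frac32(c+1)g$. With respect to the
remaining arcs, no key is contested and the $d$ keys are deficient. The remaining
mass is thus at most $m-d/4$, and so $m-\frac14<m-\frac d4+\frac32(c+1)g$.
\end{proof}

The programs in the next two lemmas are executed in a run, after the set-up of
Lemma~\ref{lem:primitives}. They change scratch variables only, and they use
$O(c\log n)$ bits.

\begin{lemma}
\label{lem:search}
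There is a program \search of length $O(\log^2n)$ such that, for every assignment
of labels, the following holds w.h.p. If the assignment is valid, all agents
learn this. Otherwise they all learn the tags of the same two distinct agents
with colliding labels.
\end{lemma}

\begin{proof}
We first look for an imperfect key, using polynomial fingerprints for multisets
\cite{Lip90}. Encode the possible pairs $(y,f)$ injectively by integers
$\langle y,f\rangle\in[1,B-1]$, where $B=\poly(n)$. For a key $z$, let
\[
F_z(X)=-1+\sum_{\text{arcs }(z,y,f)}\bigl(1+X^{\langle y,f\rangle}\bigr)
-\sum_{\text{arcs }(y,z,f)}X^{\langle y,-f\rangle}.
\]
The constant term vanishes if and only if exactly one arc $(z,y,f)$ holds $z$. In
that case the other terms vanish if and only if exactly one arc has second entry
$z$ and this arc is $(y,z,-f)$. So $F_z=0$ if and only if $z$ is perfect.
Consequently $P_j=\sum_{z\le j}X^{Bz}F_z$ is zero if and only if all keys in
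$[1,j]$ are perfect.

The degrees and coefficients of the $P_j$ are bounded by $\poly(n)$. Fix a prime
$q>2^\ell$ with $O(\log n)$ bits that exceeds the absolute values of all possible
coefficients. If the constant in $\ell$ is large enough, then w.h.p.\ the seed is
not a root modulo $q$ of any nonzero $P_j$. The value of $P_j$ at the seed is a
term known to everyone plus one term per agent, so one summation computes it. If
it is zero for $j=m$, then no key is contested and the assignment is valid.
Otherwise a binary search on $j$ finds the smallest imperfect key $z$.

If $z$ is not contested, it is deficient, and $\sum_{x\ne z}D(x)>0$ by
\eqref{eq:D}. One summation, scaled by $4/\delta$, computes
$\sum_{x\in I\setminus\{z\}}D(x)$ for any interval $I$. By repeatedly keeping a
half with a positive sum, the agents reach a key $z'$ with $D(z')>0$, and $z'$ is
contested. The agents carry out this bisection in any case, keeping the first
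half if neither sum is positive. Thus $z$ or $z'$ is contested.

Finally, for each of $z$ and $z'$, the agents select three distinct agents that
mention the key, or all such agents if there are fewer, and broadcast their
labels. For a contested key two of the selected labels collide, because three
arcs cannot be pairwise mates. In total we used $O(\log n)$ summations and
selections.
\end{proof}

\begin{lemma}
\label{lem:build}
There is a program \build of length $O((c^2+c\beta)\log n)$ that w.h.p.\ computes
a valid assignment of new labels in the scratch variables.
\end{lemma}

\begin{proof}
The program has three parts.

\emph{Dealing the keys.} Cut $[1,m]$ into at most $3c$ intervals of size at most
$n/2$, the first of which is $[1,4k]$. Each is dealt in its own phase by interval
splitting, as in \cite{GJLL21}. The coordinator starts with the whole interval.
An agent that has at least two of its keys hands the upper half of them to any
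responder that has none. At least $n/2$ agents are always available. By
Lemma~\ref{lem:prolif}, after $O(\log n)$ time no agent has two keys of the
interval. In the end every agent has at most $3c$ keys, of which at most one is a
name.

\emph{Coarse balancing.} An agent with at least $c+2$ keys gives one key to any
responder with at most $c$ keys. An agent with at most $c-2$ keys takes one key
from any responder with at least $c$ keys. Names are never moved. The numbers of
keys stay in $[0,3c]$ and have mean $c$. So at least $n/(3c)$ agents have at most
$c$ keys, and at least $n/(3c)$ agents have at least $c$ keys. No move increases
the distance of any agent's number of keys from $[c-1,c+1]$, and this distance is
at most $2c$. By the waiting bound, after $O(c^2\log n)$ time every agent has
$c-1$, $c$, or $c+1$ keys.

\emph{Fine balancing.} Each agent turns its keys into loops. Its \emph{excess} is
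its total mass minus $c$. The excesses lie in $\{0,\pm1\}$ and sum to zero. Let
$g$ be a multiple of $\delta$ with $|g|\le1$. To \emph{transfer} $g$ from $a$ to
$b$, the two agents do the following twice: they pick a loop $(x,x,0)$ of $a$ and
a loop $(y,y,0)$ of $b$, and replace them by $(x,y,-g/2)$ and $(y,x,g/2)$,
respectively.

There are $r$ stages, in the style of the cancellation and doubling of
\cite{AAE08}. At the start of stage $i\in[0,r-1]$, all excesses lie in
$\{0,\pm\beta^{-i}\}$, so equally many agents have each sign. The stage has two
phases.

In the first phase, two agents of opposite signs that meet cancel their excesses
by a transfer. While more than $n/(4\beta)$ agents of each sign remain, each of
them has that many partners to cancel with. By the waiting bound, at most
$n/(4\beta)$ of each sign remain after $O(\beta\log n)$ time.

In the second phase we count excess in units of $\beta^{-i-1}$. Every remaining
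agent starts with $\pm\beta$ units. An agent that starts with or receives
$\pm(2^j-1)$ units, where $j\ge2$, transfers $\pm(2^{j-1}-1)$ units to each of its
next two responders of excess zero, and keeps one unit. There are at most $n/2$
units of both signs together, so at least $n/2$ agents have excess zero. By
Lemma~\ref{lem:prolif}, with the units as items, all excesses lie in
$\{0,\pm\beta^{-i-1}\}$ after $O(\log n)$ time.

In one stage an agent cancels at most once, receives at most once, and hands over
at most twice. It thus needs at most $8r=c-1$ loops altogether, and it has that
many. Its final mass is at least $c-\delta>c-1/(4n)$. Every key is perfect
throughout this part, so the result is a valid assignment of labels.
\end{proof}

\subsection{Collision Detection from an Arbitrary Configuration}
\label{sec:detector}

In this section the labels are fixed. We describe the detector as a set of
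permitted \emph{moves}. We first show that, for valid labels and initialized
variables, no sequence of moves raises an alarm. We then give a program that,
from arbitrary values of the variables, quickly turns a colliding pair into an
alarm.

The test itself is a challenge and a response. An agent $u$ takes a fresh nonce
and asks whether any label collides with its own. If it receives a reply to this
nonce without having replied itself, another agent has a colliding label. The
messages travel on \emph{pieces}, whose issuer tracks them by weight throwing
\cite{Hua89,Mat89}. An issuer alternates between two colors, and it reuses a color
only when all weight of that color has come back.

\paragraph{Variables.}
Every agent hosts $\rho$ \emph{cells}. A cell has a \emph{position} in
$\mathbb Z_{N-k}$. It is either empty or contains one piece. A nonempty cell may
be \emph{marked}, and it loses its mark exactly when it is emptied.

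A piece has a \emph{class} $(s,\chi)$, where $s$ is a name and $\chi\in\{0,1\}$, so
there are $8k$ classes. A piece is \emph{spent} or \emph{active}. A spent piece
stores a \emph{weight} in $\mathbb Z_W$. An active piece stores a serial number
$p\in[0,M+k]$ and a binary string $\sigma$ of length at most $h$, and its weight is
$2^{h-|\sigma|}$. An active piece with $|\sigma|=h$ is a \emph{leaf}, and its
\emph{nonce} is $(s,\chi,p,\sigma)$. A leaf is either \emph{blank} or carries a
message $(\mathrm{ask},\nu,\lambda)$ or $(\mathrm{reply},\nu,\lambda)$, where $\nu$
is a nonce and $\lambda$ is a label.

Every agent has room for one \emph{coin}, and has a variable $\pending$ that is a
nonce or $\bot$. An agent that holds a name $s$ is an \emph{issuer} of $s$. It has
the variables $\col\in\{0,1\}$, $\serial\in[0,M+k]$, and
$\debt_0,\debt_1\in\mathbb Z_W$, and it may be \emph{ready}.

In the \emph{initial detector state} of an agent, its cells are empty, it has no
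coin, it is not ready, $\pending=\bot$, and all numerical variables are $0$.

\paragraph{Moves.}
A move involves at most two agents and the cells that they host. The cells and
roles in a move may also belong to the same agent.
\begin{description}
\item[\mv{Tick}.] Two distinct unmarked cells have the same position. One of them
increments its position, and its host gets a coin. Each of the two cells is marked
if it is nonempty.
\item[\mv{Merge}.] Two distinct cells contain pieces of the same class. One cell is
emptied. The piece in the other becomes a spent piece whose weight is the sum of
the two weights.
\item[\mv{Return}.] An issuer of $s$ empties a cell that contains a piece of class
$(s,\chi)$, and subtracts the weight of the piece from $\debt_\chi$.
\item[\mv{Pay}.] A coin is destroyed, and an issuer with $\serial<M$ increments
$\serial$ and becomes ready.
\item[\mv{Bump}.] Two distinct issuers have the same $\serial\ge M$. If this value
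is less than $M+k$, one of them increments $\serial$ and becomes ready. Otherwise
one of them raises an \emph{alarm}.
\item[\mv{Launch}.] A ready issuer of $s$ puts an active piece of class $(s,\col)$,
with $p=\serial$ and empty $\sigma$, into an empty cell. It adds $2^h$ to
$\debt_{\col}$ and ceases to be ready.
\item[\mv{Split}.] An active piece with $|\sigma|<h$ changes its string to
$\sigma0$ and puts a copy of itself with string $\sigma1$ into an empty cell. New
leaves are blank.
\item[\mv{Ask}.] An agent with label $\lambda$ writes $(\mathrm{ask},\nu,\lambda)$
on a blank leaf whose nonce is $\nu$, and sets $\pending\gets\nu$.
\item[\mv{Copy}.] The message of a leaf that is not blank is written on another
leaf of the same class.
\item[\mv{Reply}.] An agent whose label collides with $\lambda$ changes a message
$(\mathrm{ask},\nu,\lambda)$ into $(\mathrm{reply},\nu,\lambda)$, and sets its own
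$\pending\gets\bot$.
\item[\mv{Accuse}.] An agent with label $\lambda$ and $\pending=\nu$ reads
$(\mathrm{reply},\nu,\lambda)$ and raises an \emph{alarm}.
\item[\mv{Swap}.] Two agents exchange one cell each. A cell keeps its identity,
position, content, and mark.
\end{description}
Two further rules are mandatory parts of these moves. First, if \mv{Merge} or
\mv{Return} empties a marked cell, its host gets a coin. Second, if a move leaves
one of its issuers with $\serial\ge M$ and $\debt_{1-\col}=0$, this issuer
\emph{renews}: it flips $\col$, sets $\serial\gets0$, and becomes ready. An agent
that gets a coin while it has one keeps just one.

The move \mv{Tick} is the rule of Cai, Izumi, and Wada, and we need its
termination property.

\begin{lemma}[cf.\ \cite{CIW12}]
\label{lem:ciw}
In a sequence of moves in which every \mv{Tick} involves only cells from a fixed
set of $N-k$ cells, there are at most $N^2$ \mv{Tick}s.
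\end{lemma}

\begin{proof}
Consider only these cells. A position that is occupied stays occupied. Just before
the last \mv{Tick} of any finite prefix, two cells share a position, so some
position is unoccupied. This position has been unoccupied from the beginning.
Hence each cell has so far advanced fewer than $N-k$ times.
\end{proof}

\begin{lemma}[No false alarm]
\label{lem:safety}
If the assignment of labels is valid and all agents start in the initial detector
state, then no sequence of moves raises an alarm.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:labels}, every name has exactly one issuer. The renewals of an
issuer divide the sequence into its \emph{periods}. During a period of color
$\chi$, we call $(s,1-\chi)$ the \emph{old class} of the issuer of $s$.

An issuer becomes ready only when its serial number changes. So in one period it
launches each serial number at most once, and the total weight that it launches
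is less than $W$. Induction on the moves now shows three facts. No weight or debt
wraps around modulo $W$. The variable $\debt_\chi$ of the issuer of $s$ equals the
total weight of class $(s,\chi)$, and all pieces have positive weight. The class
$(s,\chi)$ is empty whenever a period of color $\chi$ begins.

Call an issuer \emph{overdue} if its $\serial$ is at least $M$ between two moves.
By the renewal rule, the old class of an overdue issuer is nonempty. Nothing is
launched in an old class, so this class has been nonempty during the whole current
period.

\medskip\noindent
\emph{Claim 1. There are always fewer than $k$ overdue issuers.}

Suppose that $k$ issuers are overdue at a moment $t_1$. Let $t_0$ be the latest of
the beginnings of their current periods. The issuer whose period began at $t_0$
has destroyed $M$ coins between $t_0$ and $t_1$. We show that so many coins were
not available.

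Between $t_0$ and $t_1$, the $k$ old classes are nonempty and have no \mv{Launch}.
They contain at most $N$ pieces at $t_0$. So they undergo at most $N(2^h-1)$
\mv{Split}s, and therefore at most $N2^h$ \mv{Merge}s and \mv{Return}s. These at
most $2Nk$ moves cut the sequence from $t_0$ to $t_1$ into at most $N^2$ segments.

Within one segment, some $k$ fixed cells, one for each old class, stay nonempty.
Each of them takes part in at most one \mv{Tick} of the segment, because it is
marked afterwards. These at most $k$ \mv{Tick}s cut the segment into at most $k+1$
parts, and Lemma~\ref{lem:ciw} applies to each part. The segment thus has at most
$(k+1)N^2+k\le N^3$ \mv{Tick}s. Altogether there are at most $N^5$ \mv{Tick}s
between $t_0$ and $t_1$.

At $t_0$ there are at most $N$ coins and at most $N$ marks. A \mv{Tick} creates at
most one coin and two marks, and every other new coin uses up a mark. Hence at
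most $2N+3N^5<M$ coins were available, a contradiction.

\medskip\noindent
\emph{Claim 2. No \mv{Bump} raises an alarm.}

We use the invariant that Moir and Anderson \cite{MA95} used for long-lived
renaming. Let $a_i$ be the number of issuers with $\serial\ge M+i$. We show that
always $a_i\le\max(k-1-i,0)$. For $i=0$ this is Claim~1. The number $a_{i+1}$
increases only through a \mv{Bump} at the value $M+i$. After such a move the other
issuer still has serial number $M+i$, so $a_{i+1}\le a_i-1$. The bound follows by
induction on $i$. In particular, no serial number reaches $M+k$.

\medskip\noindent
\emph{Claim 3. No \mv{Accuse} occurs.}

Suppose that an agent $u$ with label $\lambda$ accuses at a moment $t$, on reading
$(\mathrm{reply},\nu,\lambda)$. Let $\gamma=(s,\chi)$ be the class named in $\nu$.
Trace the message backwards through \mv{Copy} moves. It stems from a \mv{Reply} at
a moment $t_{\mathrm r}$, and before that from an \mv{Ask} at a moment
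$t_{\mathrm a}<t_{\mathrm r}$. All leaves on this chain have class $\gamma$. So
$\gamma$ is nonempty from $t_{\mathrm a}$ to $t$, and no period of color $\chi$ of
the issuer of $s$ begins in between.

Since the assignment is valid, $u$ is the only agent whose label collides with
$\lambda$. So it was $u$ that replied at $t_{\mathrm r}$, and it then erased
$\pending$. As $\pending=\nu$ at $t$, it performed an \mv{Ask} with nonce $\nu$
after $t_{\mathrm r}$. Thus two different \mv{Ask}s used a blank leaf with nonce
$\nu$, and both leaves descend from \mv{Launch}es of the same period. But in one
period each serial number is launched at most once, a launch produces each string
at most once, and a leaf never becomes blank again. This is a contradiction.
\end{proof}

The next lemma assumes nothing about the detector variables. For example, the
debts need not match the weights, and a name may have several issuers.

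\begin{lemma}[Fast alarm]
\label{lem:confirm}
There is a program \confirm of length $O(\tau\log n)$ that changes the detector
variables only by moves and has the following property. Suppose that it is
executed in a run after the set-up, that at most $k/8$ keys are held by no agent,
and that all agents know the tags of two distinct agents $u$ and $v$ with colliding
labels. Then, for arbitrary values of the detector variables, an alarm is raised
with probability $1-o(1)$. If $\rho=1$, an alarm is raised w.h.p.
\end{lemma}

\begin{proof}
We describe and analyze the program in six parts, and stop the analysis at the
first alarm. Every bound holds w.h.p., except for one use of Markov's inequality
in Part~2 when $\rho>1$.

\medskip\noindent
\emph{Part 1: making room.} Interacting agents perform \mv{Merge}s among their
$2\rho$ cells for as long as possible. We show that this yields at least $2k$ empty
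cells.

After $O(\log n)$ time every agent has interacted, and from then on no agent hosts
two pieces of one class. Let $n_\gamma$ be the number of pieces of class $\gamma$,
and let $P=\sum_\gamma n_\gamma$. While fewer than $2k$ cells are empty, we have
$P\ge N/2\ge16k$. By the Cauchy--Schwarz inequality, the expected number of cells
emptied in the next step is then
\[
\sum_\gamma\frac{n_\gamma(n_\gamma-1)}{n(n-1)}
\ \ge\ \frac1{n^2}\Bigl(\frac{P^2}{8k}-P\Bigr)
\ \ge\ \frac{P^2}{16kn^2}
\ \ge\ \frac{\rho^2}{64k}.
\]
One step empties at most $\rho\le k$ cells. By optional stopping, the expected
number of steps until $2k$ cells are empty is at most $3k\cdot64k/\rho^2$, which is
$O(n\tau)$ by \eqref{eq:params}. This bound holds from every intermediate
configuration. Markov's inequality and $O(\log n)$ repetitions therefore give
$O(\tau\log n)$ time w.h.p. No cell is filled again before Part~5.

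\medskip\noindent
\emph{Part 2: scattering the sources of coins.} Call an unmarked cell
\emph{productive} if another unmarked cell has the same position. Call a marked
cell \emph{productive} if the class of its piece contains another piece or the name
of that class has an issuer.

At least $k/4$ cells are productive. Indeed, if at most $k/2$ cells are marked,
then at least $N-k/2$ unmarked cells occupy $N-k$ positions, and at least $k/2$ of
them are productive. Otherwise more than $k/2$ cells are marked. An unproductive
marked cell contains the only piece of a class without an issuer, and there are at
most $2\cdot k/8$ such classes.

We want the productive cells to have at least $k/8$ distinct hosts. If $\rho=1$,
this is automatic, and Part~2 is omitted. If $\rho>1$, each agent indexes its cells
by $[0,\rho-1]$, and there are $\lceil\log\rho\rceil$ phases of duration $\Delta$.
In the $j$-th phase, two interacting agents swap their cells of index $i$ for every
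$i$ whose $j$-th bit is $1$. Cells keep their indices, and the set of productive
cells does not change.

Fix $\lceil k/4\rceil$ productive cells just after the first interaction of this
part. Two cells with the same host have different indices. They are separated at
the latest in a phase for a bit in which the indices differ. Two cells with
different hosts can come together only if these hosts interact, which has
probability $2/(n(n-1))$ in each step. By Lemma~\ref{lem:clock}(c), we need to
consider only $O(n\log^2n)$ steps. The expected number of pairs of the fixed cells
that come together in these steps is $O(k^2\log^2n/n)$. By Markov's inequality and
\eqref{eq:params}, it exceeds $k/8$ with probability $O(k\log^2n/n)=o(1)$.
Otherwise the fixed cells end up with at least $k/8$ hosts.

\medskip\noindent
\emph{Part 3: obtaining a coin.} Interacting agents perform one move that gives a
coin, if there is such a move. Nothing changes until the first such move. Each
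host of a productive cell has a partner with which it can make one. By the waiting
bound, a coin exists after $O(\tau\log n)$ time.

\medskip\noindent
\emph{Part 4: obtaining a ready issuer.} Interacting agents perform one \mv{Pay} or
\mv{Bump}, if possible. Again nothing changes until the first such move. A label
holds at most one name, so there are at least $4k-k/8>3k+1$ issuers. If $k$ of them
have $\serial<M$, then a coin holder can perform \mv{Pay} with at least $k-1$
partners. Otherwise more than $2k+1$ issuers have one of the $k+1$ serial numbers
in $[M,M+k]$, so at least $k$ of them have a partner for \mv{Bump}. In both cases,
within $O(\tau\log n)$ time an alarm is raised or some issuer becomes ready. Only
\mv{Launch} ends readiness. The agents now select one ready issuer $o$.

\medskip\noindent
\emph{Part 5: proliferation.} First the empty cells are spread out. An agent with
at least two empty cells passes half of them, rounded down, to any responder
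without an empty cell, using \mv{Swap}s. The number of agents with an empty cell
never decreases. By Lemma~\ref{lem:prolif} with $\alpha=1/2$, after $O(\log n)$
time either this number exceeds $n/2$, or no agent has two empty cells. In both
cases at least $2k$ agents have an empty cell.

In the next phase, $o$ performs a single \mv{Launch} into an empty cell of a
responder. This responder becomes a \emph{member}, and notes in its scratch
variables which cell contains the new piece. A member whose noted piece is not a
leaf performs \mv{Split} into any responder that has an empty cell and is not a
member, and this responder becomes a member in the same way. There are never more
than $2^h\le k$ members, so at least $k$ agents are available. Apply
Lemma~\ref{lem:prolif} with $\alpha=1/\tau$ and with the strings of length $h$ as
items. After $O(\tau\log n)$ time there are $2^h>k/2$ members, and their noted
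pieces are blank leaves of one class.

\medskip\noindent
\emph{Part 6: challenge and response.} There are five phases, which use only the
noted leaves. First, $u$ performs a single \mv{Ask} on meeting a member. Second, the
members spread this message among themselves by \mv{Copy}. Third, $v$ performs a
\mv{Reply} on meeting a member. Fourth, the members spread the reply by \mv{Copy}.
Fifth, $u$ performs \mv{Accuse} on meeting a member. This is possible because
$v\ne u$, so that $u.\pending$ is unchanged. By the waiting bound and
Lemma~\ref{lem:epidemic}, each phase needs $O(\tau\log n)$ time.

\medskip
The total length is $O(\tau\log n+\log^2n)=O(\tau\log n)$.
\end{proof}

\subsection{Leader Election without Assumptions}
\label{sec:elect}

Valid labels may come with corrupt detector variables, and these may cause an
alarm at any later time. A first alarm must therefore leave the labels alone. We
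handle this with a variant of the generations and probation of Austin et al.\
\cite{ABF25}: a first alarm only reinitializes the detector, and a second alarm
replaces the labels.

Besides its timer, its scratch variables, its label, and its detector variables,
every agent has the variables $\gen\in\mathbb Z_4$ and
$\probation,\reset\in\{0,1\}$. An agent \emph{advances} by incrementing $\gen$,
setting $\probation\gets1$, and entering the initial detector state. The label, the
detector variables, and the three new variables change only through the following
\emph{actions}.
\begin{description}
\item[\mv{Flag}.] If the labels of the two agents collide, or their generations
differ by $2$, both set $\reset\gets1$.
\item[\mv{Follow}.] An agent advances if the generation of its partner is its own
plus $1$.
\item[\mv{Detect}.] If the two agents have the same generation, they perform moves
of the detector. An alarm ends the interaction. The agent that raises it sets
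$\reset\gets1$ if $\probation=1$, and advances otherwise.
\item[\mv{Spread}.] If the initiator has $\reset=1$, the responder sets
$\reset\gets1$.
\item[\mv{Finish}.] Each of the two agents sets $\probation\gets0$. If it has
$\reset=1$, it also adopts the new label in its scratch variables (if they contain
a label), enters the initial detector state, and sets $\gen\gets0$ and
$\reset\gets0$.
\end{description}
The protocol \elect executes the program in Algorithm~\ref{al:elect} forever,
under the clock of Section~\ref{sec:clock}. The length of this program is
\begin{equation}
\label{eq:length}
L=O\bigl((c\tau+c^2+c\beta)\log n\bigr).
\end{equation}
We only use parameters for which $L\le n$. A label has $O(c\log n)$ bits, and a cell
contains at most one label. So an agent uses $O(\rho c\log n)$ bits.

\begin{algorithm}[t]
\caption{The program of $\elect(\rho,\beta)$. Each line consists of one or more
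phases.}
\label{al:elect}
Erase the scratch variables, then perform the set-up of Lemma~\ref{lem:primitives}\;
Execute \search\;
Apply \mv{Flag} for $\Theta(c\tau\log n)$ time\;
Apply \mv{Flag} and \mv{Follow} for $\Theta(\log n)$ time\;
If \search returned a pair, execute \confirm on it, making all moves through \mv{Detect}\;
Apply \mv{Follow} for $\Theta(\log n)$ time\;
If \search returned a pair, execute \confirm on it again in the same way\;
Apply \mv{Spread} for $\Theta(\log n)$ time\;
Execute \build\;
Apply \mv{Finish} for $\Theta(\log n)$ time\;
\end{algorithm}

Call a configuration \emph{safe} if the assignment of labels is valid, all agents
have the same generation, and all agents have $\probation=\reset=0$. The timers,
the scratch variables, and the detector variables may be arbitrary.

\begin{lemma}
\label{lem:closure}
No label changes in any configuration reachable from a safe configuration. In
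particular, safe configurations are stable.
\end{lemma}

\begin{proof}
Let $g$ be the common generation. We show that every action, applied to any pair
at any moment, preserves the following invariant.
\begin{enumerate}
\item[(i)] The labels are unchanged, and all agents have $\reset=0$.
\item[(ii)] Every agent is in generation $g$ or $g+1$, and the agents of
generation $g$ have $\probation=0$.
\item[(iii)] Take the detector states of the agents of generation $g+1$, and give
every other agent the initial detector state. The result can be obtained by moves
from the situation in which all agents are in the initial detector state.
\end{enumerate}
Under the invariant, \mv{Flag} and \mv{Spread} do nothing, and \mv{Finish} only
clears $\probation$. An advance from $g$ to $g+1$ does not change the states
described in (iii), and \mv{Follow} causes no other kind of advance. The action
\mv{Detect} in generation $g$ does not affect (iii), and by (ii) an alarm there
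only causes an advance. The action \mv{Detect} in generation $g+1$ extends the
sequence of moves in (iii), so by Lemma~\ref{lem:safety} it raises no alarm.

Hence the labels never change. By Lemma~\ref{lem:labels}, exactly one agent holds
key $1$.
\end{proof}

\begin{lemma}
\label{lem:convergence}
From any configuration, \elect reaches a safe configuration within $O(L)$ time
with probability $1-o(1)$. If $\rho=1$, it does so w.h.p.
\end{lemma}

\begin{proof}
Consider the run given by Lemma~\ref{lem:clock}. Before Line~10 of this run, no
label changes and no $\reset$ flag is cleared. Let $\mathcal R$ be the event that
some agent has $\reset=1$ at the end of Line~7. The failure probabilities of all
the statements below add up to $o(1)$, and to $O(n^{-\eta})$ if $\rho=1$.

If $\mathcal R$ occurs, Line~8 sets the flag of every agent by
Lemma~\ref{lem:epidemic}. Line~9 computes a valid assignment by
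Lemma~\ref{lem:build}, and every agent adopts it in Line~10. The run then ends in a
safe configuration.

We now go through Lines 3--7. Each assertion is to be read as ``a flag has been
set, and hence $\mathcal R$ occurs, or the assertion holds.''

\emph{Line 3.} If more than $k/8$ keys are held by no agent, then
Lemma~\ref{lem:labels} gives $\Omega(k/c)$ ordered pairs that trigger \mv{Flag}.
Let $g$ be a generation with at least $n/4$ agents. If some agent is in generation
$g+2$, then at least $n/4$ ordered pairs trigger \mv{Flag}. By the waiting bound, we
may therefore assume that at most $k/8$ keys are held by no agent and that
generation $g+2$ is absent.

\emph{Line 4.} Let $g^*$ be the last of $g-1,g,g+1$ that is present. Then $g^*+1$
is absent. It remains absent, because \mv{Follow} never creates a generation. An
agent that meets generation $g^*$ is already in it, or joins it from $g^*-1$, or is
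in $g^*-2$ and triggers \mv{Flag}. By Lemma~\ref{lem:epidemic}, all agents are in
generation $g^*$ after this line.

Suppose that the labels are valid. Then \search returned no pair by
Lemma~\ref{lem:search}, and Lines 5--7 do nothing. If $\mathcal R$ does not occur,
Line~10 only clears $\probation$, and the run ends in a safe configuration.

\emph{Lines 5--7.} Suppose that the labels are not valid. Then \search returned a
colliding pair. Until the first alarm of Line~5, all agents are in the same
generation, so \mv{Detect} permits every move. By Lemma~\ref{lem:confirm} an alarm
is raised, and the agent that raises it advances to $g^*+1$. Every agent that
enters $g^*+1$ has $\probation=1$, so no agent advances beyond it. After Line~6,
all agents are therefore in generation $g^*+1$ and have $\probation=1$. By
Lemma~\ref{lem:confirm} again, an alarm is raised in Line~7, and this alarm sets a
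flag. Thus $\mathcal R$ occurs.
\end{proof}

\begin{theorem}
\label{thm:main}
If the agents know $n$, there is a protocol with a deterministic transition
function and $n^{O(1)}$ states that solves SS-LE. From every configuration it
stabilizes within $O(n^{1/3}\log n)$ parallel time, both in expectation and with
high probability. Within the same time, the agents obtain distinct identifiers
from a range of size $O(n)$, and these never change afterwards.
\end{theorem}

\begin{proof}
Take $\rho=1$ and $\beta=\Theta(n^{1/3})$. Then $r\le4$, $c\le33$, and
$\tau\le n^{1/3}$. An agent uses $O(\log n)$ bits, and $L=O(n^{1/3}\log n)$ by
\eqref{eq:length}. Lemmas~\ref{lem:closure} and~\ref{lem:convergence} give the
high-probability bound. Lemma~\ref{lem:convergence} holds from every
configuration, so it can be applied to consecutive intervals of length $O(L)$. The
number of intervals until a safe configuration is reached is dominated by a
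geometric variable with success probability $1/2$. This gives stabilization with
probability $1$ and expected time $O(L)$. The identifier of an agent is the
smallest key that it holds. These identifiers lie in $[1,cn]$ and are distinct by
Lemma~\ref{lem:labels}.
\end{proof}

\begin{theorem}
\label{thm:tradeoff}
If the agents know $n$, then for every integer $\rho$ with
$1\le\rho\le\sqrt n/\log^6n$ there is a protocol with a deterministic transition
function that solves SS-LE using $O(\rho\log^2n)$ bits per agent. From every
configuration it stabilizes within $O((n/\rho^2)^{1/3}\log^2n)$ parallel time in
expectation, and within $O((n/\rho^2)^{1/3}\log^3n)$ parallel time with high
probability. In particular, $O(\log^6n)$ expected parallel time is achievable with
$O(\sqrt n/\log^4n)$ bits.
\end{theorem}

\begin{proof}
Take $\beta=3$. Then $c=O(\log n)$, so an agent uses $O(\rho\log^2n)$ bits. By
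\eqref{eq:params} we have $\tau=\Omega(\log^4n)$, so \eqref{eq:length} gives
$L=O(\tau\log^2n)$. As in the previous proof, each interval of length $O(L)$
reaches a safe configuration with probability at least $1/2$. The stabilization
time is thus $O(L)$ in expectation and $O(L\log n)$ w.h.p., and
$\tau\le(n/\rho^2)^{1/3}$. For the last claim, take
$\rho=\lfloor\sqrt n/\log^6n\rfloor$.
\end{proof}

\end{document}
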